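# The Exact Volume Exponent of Closed-loop Learning with Nested Matrix Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive data-driven predictive control relies on uncertainty sets that never grow. We determine how much volume this requirement costs when each set is a single matrix ellipsoid. The system is linear, with $n_x\ge2$ states, $n_u\ge1$ inputs and a pointwise norm-bounded disturbance. The initial ellipsoid contains the initially admissible systems in its interior. Let $\nu_k$ be the least relative volume of a matrix ellipsoid that lies in the initial one and contains all systems admissible at time $k$. We prove that the best power of $\nu_k$ that a nested sequence can guarantee in the worst case is

$$\gamma=\frac{n_h(n_x-1)}{2n_h(n_x-1)-n_x},\qquad n_h=n_x+n_u .$$

First, for every bounded closed loop that keeps exploring a neighborhood of the origin, we construct a disturbance for which no nested sequence has a larger exponent, even if it is chosen with knowledge of the future. Second, we give a causal strategy that attains $\gamma$ on all data, up to a polylogarithmic factor. Finally, we show that the closed-loop learning strategy of Feng, Shi, Shi and Zheng has worst-case exponent zero. Its exponent can therefore be raised to $\gamma$, and no further.

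## I. Introduction

Noisy data determine a set of systems rather than a single model. If this set is enclosed in a matrix ellipsoid, a robust controller can be computed from a linear matrix inequality whose size does not depend on the number of samples [2], [3]. An adaptive controller updates the enclosure during operation, and proofs of recursive feasibility usually need each new set to lie in the previous one [4]. A natural question is how much of the information in the data survives these two restrictions.

Feng *et al.* [1] impose both. Their objective is a matrix ellipsoid of small volume, and their closed-loop strategy selects samples and reweights them subject to nestedness. They show that a rejected sample could not have improved the current update, but do not compare the resulting volume with the best possible one. Other work treats one restriction at a time. Bisoffi *et al.* [3] compute an outer matrix ellipsoid for a fixed dataset. Kaminaga and Sasahara [5] minimize the volume of outer matrix ellipsoids for Minkowski sums. Xie *et al.* [6] keep the samples as separate constraints, so their sets are nested but are not ellipsoids.

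A related topic is streaming approximation by ordinary ellipsoids. Makarychev *et al.* [7], [8] and Woodruff and Yasuda [9] approximate a growing convex hull with a loss that is only logarithmic in an aspect ratio or a similar parameter. A matrix ellipsoid has two shape matrices, however, and progress in one of them can block progress in the other. To our knowledge, the resulting loss in volume for shrinking uncertainty sets has not been determined.

In this work we determine its exponent in every dimension. Three difficulties arise. The obstruction must come from a trajectory of the closed loop. A matching strategy must divide its progress between two shape matrices whose eigenvectors change. Finally, admissible sets are not symmetric, so the center must move without violating the inclusion. Our contributions, for $n_x\ge2$, $n_u\ge1$ and an initial ellipsoid with a positive margin (Assumption 1), are the following.

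1. Under any exploring controller (Definition 2), there is a disturbance for which no nested sequence has an exponent above $\gamma$ (Theorem 1). Here $1/2<\gamma\le3/4$.
2. A causal strategy based on convex programs achieves relative volume at most $\nu_k^\gamma$, up to a polylogarithmic factor, at every $k\ge1$ (Theorem 2).
3. The weighted-data ellipsoids of [1] have worst-case exponent zero. On bounded trajectories, whenever their best volume tends to zero, the volume of the new strategy is polynomially smaller (Theorem 3).

The strategy builds on three known ideas. Adding quadratic constraints is classical in set-membership identification [10]. Adding a rank-one term only when it enlarges a determinant substantially is used in [9]. Combining two one-sided matrix bounds by a geometric mean appears in the analysis of Shampoo [11]. In our problem that combination guarantees the exponent $1/2$. The exact value needs a third pair of shape matrices and the inequality in Lemma 5.

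Section II collects preliminaries and Section III states the problems. Sections IV and V prove the limit and its attainability. Section VI makes the comparison with [1], and Section VII gives examples.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the maximum norm of a vector, and $e_i$ is a coordinate vector. The eigenvalues of $P\succ0$ are $\sigma_1(P)\ge\sigma_2(P)\ge\cdots$. Lebesgue measure is $\mu$. The letter $c$ denotes positive constants that may change from line to line. We write

$$p:=n_x,\qquad q:=n_h,\qquad \kappa:=\frac{q(p-1)}{p},\qquad \gamma=\frac{\kappa}{2\kappa-1}.$$

Thus $2\le p<q$ and $\kappa\ge3/2$.

## II. Preliminaries

### A. Matrix Ellipsoids

For $P,R\succeq0$ and $D\in\mathbb R^{p\times q}$, let

$$N_{P,R}(D):=\|P^{1/2}DR^{1/2}\|^2 .$$

This quantity is nondecreasing, positively homogeneous and subadditive in each of $P$ and $R$. Moreover, $N_{P,R}(yz^\top)=(y^\top Py)(z^\top Rz)$. For $P,R\succ0$,

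$$N_{P,R}(D)\le1\iff DRD^\top\preceq P^{-1}\iff D^\top PD\preceq R^{-1}.\tag{1}$$

A *matrix ellipsoid* [3] is a set $\mathcal E(C,P,R):=\{\Delta\mid N_{P,R}(\Delta-C)\le1\}$ with $P,R\succ0$. It is an affine image of the spectral unit ball, whose volume we denote by $\beta$. Hence

$$\mu(\mathcal E(C,P,R))=\beta e^{-pq\,g(P,R)/2},\qquad g(P,R):=\tfrac1p\log\det P+\tfrac1q\log\det R .\tag{2}$$

Replacing $(P,R)$ by $(sP,R/s)$ changes neither the set nor $g$.

**Lemma 1.** If $\mathcal E(C',P',R')\subseteq\mathcal E(C,P,R)$, then $sP'\succeq P$ and $R'/s\succeq R$ for some $s>0$.

*Proof.* For $\|Z\|\le1$, both points $C'\pm P'^{-1/2}ZR'^{-1/2}$ lie in the larger set. Hence $\|P^{1/2}P'^{-1/2}ZR'^{-1/2}R^{1/2}\|\le1$. Maximizing over rank-one $Z$ gives $\|P^{1/2}P'^{-1/2}\|\,\|R'^{-1/2}R^{1/2}\|\le1$. Take $s=\|P^{1/2}P'^{-1/2}\|^2$. ∎

### B. Fusion and Geometric Means

For $\mathcal E=\mathcal E(C,P,R)$ and $\Delta\in\mathcal E$, put $M=P^{1/2}(\Delta-C)R^{1/2}$ and define the *margin*

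$$F_{\mathcal E}(\Delta):=\det(I-MM^\top)=\det(I-M^\top M)\in[0,1].$$

Set $F_{\mathcal E}=0$ outside $\mathcal E$. The next lemma adds information to an ellipsoid without leaving it.

**Lemma 2.** Suppose $F_{\mathcal E}\ge f>0$ on a nonempty set $\mathcal S$. Let $Z\in\mathbb R^{p\times q}$, $Y\succeq0$ and $\eta\in(0,1)$ satisfy $N_{P,Y}(\Delta-Z)\le\eta f$ on $\mathcal S$. Define

$$\begin{aligned}R'&=R+Y,\qquad C'=(CR+ZY)R'^{-1},\\ G&=(C'-C)R(C'-C)^\top+(C'-Z)Y(C'-Z)^\top .\end{aligned}$$

Then $P^{-1}-G\succ0$. With $P'=(P^{-1}-G)^{-1}$, $\mathcal E'=\mathcal E(C',P',R')$ and $\omega=\det P'/\det P$, we have

$$\mathcal S\subseteq\mathcal E'\subseteq\mathcal E,\qquad P\preceq P'\preceq\omega P,\qquad F_{\mathcal E'}\ge(1-\eta)^q\,\omega F_{\mathcal E}\ \text{ on }\mathcal S.$$

We call this a *column fusion* with $(Z,Y)$. The transposed operation is a *row fusion* with $(Z,X)$. It requires $N_{X,R}(\Delta-Z)\le\eta f$, gives $P'=P+X$, and has the same conclusions with $P$ and $R$ exchanged.

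For $A,B\succ0$ and $\theta\in(0,1)$, let $A\#_\theta B:=A^{1/2}(A^{-1/2}BA^{-1/2})^\theta A^{1/2}$. This mean commutes with inversion and with common scaling, and its determinant is $(\det A)^{1-\theta}(\det B)^\theta$. The following property is standard [12].

**Lemma 3.** Let $A,B,A',B'\succ0$. If $DAD^\top\preceq A'$ and $DBD^\top\preceq B'$, then $D(A\#_\theta B)D^\top\preceq A'\#_\theta B'$. In particular, $\#_\theta$ is monotone in both arguments.

Lemmas 2 and 3 are proved in the Appendix.

### C. Admissible Systems

As in [1], with the disturbance bound scaled to one, consider

$$x(k+1)=\Delta_rh(k)+w(k),\qquad\|w(k)\|<1,$$

where $\Delta_r=[\mathcal A\ \mathcal B]$ is unknown and $h(k)=[x(k)^\top\ u(k)^\top]^\top$. An open-loop stage supplies finitely many samples whose regressors $h$ span $\mathbb R^q$. Let $(h_i,x_i^+)$, $i\in\mathcal I_k$, be these samples together with the closed-loop samples $(h(j),x(j+1))$, $0\le j<k$. The closed set of admissible systems is

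$$\mathcal S_k:=\{\Delta\mid\|x_i^+-\Delta h_i\|\le1\ \text{for all } i\in\mathcal I_k\}.$$

These sets are compact, convex and decreasing, and each has $\Delta_r$ in its interior.

**Assumption 1.** The initial ellipsoid $\mathcal C_0=\mathcal E(C_0,P_0,R_0)$ satisfies $N_{P_0,R_0}(\Delta-C_0)\le\vartheta^2$ on $\mathcal S_0$ for a known $\vartheta<1$.

Any ellipsoid containing $\mathcal S_0$ satisfies this after an arbitrarily small dilation. The assumption is in force throughout, and gives $F_{\mathcal C_0}\ge(1-\vartheta^2)^p$ on $\mathcal S_0$.

## III. Problem Formulation

**Definition 1.** A *nested enclosure* is a sequence of matrix ellipsoids with $\mathcal S_k\subseteq\mathcal C_k\subseteq\mathcal C_{k-1}$ for all $k\ge1$.

We compare its relative volume with a benchmark:

$$v_k:=\frac{\mu(\mathcal C_k)}{\mu(\mathcal C_0)},\qquad\nu_k:=\inf\left\{\frac{\mu(\mathcal E)}{\mu(\mathcal C_0)}\ \middle|\ \mathcal E\text{ a matrix ellipsoid},\ \mathcal S_k\subseteq\mathcal E\subseteq\mathcal C_0\right\}.$$

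For $k\ge1$, the number $\nu_k$ is the best that a nested enclosure could do if only that instant mattered. In logarithmic form, put

$$\Gamma_k:=\tfrac2{pq}\log\tfrac1{v_k},\qquad\Gamma_k^\star:=\tfrac2{pq}\log\tfrac1{\nu_k}.$$

When $\nu_k<1$, let $\chi_k:=\Gamma_k/\Gamma_k^\star\in[0,1]$, so that $v_k=\nu_k^{\chi_k}$. A strategy *attains the exponent* $\gamma'$ if $\liminf_k\chi_k\ge\gamma'$ along every trajectory with $\nu_k\to0$.

**Problem 1.** Bound the exponent of all nested enclosures, however they are computed.

**Problem 2.** Design a causal strategy that attains this bound.

**Problem 3.** Compare this strategy with the ellipsoids used in [1].

## IV. A Volume Lower Bound for Nested Enclosures

This section addresses Problem 1. In the closed-loop stage the inputs come from a controller, so we first specify the controllers covered.

**Definition 2.** A deterministic causal controller, with a given initial state, is *exploring* if there are $\bar h,\rho>0$ such that:

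1. $\|h(k)\|\le\bar h$ for all $k$ and all admissible disturbances;
2. if an admissible disturbance vanishes from some instant on, then every vector of norm at most $\rho$ is an accumulation point of $h(k)$.

The controller may use the output of a learning strategy. The next lemma, proved in the Appendix, shows that an arbitrarily small dither suffices.

**Lemma 4.** Let $(\mathcal A,\mathcal B)$ be controllable and $\mathcal A+\mathcal BK$ be Schur stable. Let $\xi(k)$ be independent and uniform on a ball centered at the origin. For almost every realization of $\xi$, the controller $u(k)=Kx(k)+\xi(k)$ is exploring.

The disturbance below first reveals one column of $\Delta_r$ and then all rows but one. An ellipsoid that exploits the column cannot fully exploit the rows afterwards.

**Theorem 1.** Under Assumption 1, for every exploring controller there are an admissible disturbance and instants $k_1<k_1'<k_2<k_2'<\cdots$ such that $\nu_k\to0$ and every nested enclosure of the resulting data satisfies

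$$\limsup_{\ell\to\infty}\big[(\kappa-1)\chi_{k_\ell}+\kappa\chi_{k'_\ell}\big]\le\kappa.\tag{3}$$

In particular, $\liminf_k\chi_k\le\gamma$.

*Proof.* Write $\tilde\Delta=\Delta-\Delta_r$. A sample with regressor $h$ and disturbance $w$ imposes $\|w-\tilde\Delta h\|\le1$. We construct the disturbance in rounds $\ell=1,2,\dots$. All constants are independent of $\ell$ and of the enclosure.

*Step 1: probes.* At the start of round $\ell$, choose $0<r\le\min\{1/5,1/\bar h,\rho\}$ such that the current admissible set contains the ball $\|\tilde\Delta\|\le r$. Put

$$\varepsilon=r^\ell,\qquad b=\log(1/r)\ge1,\qquad L=2\log(1/\varepsilon)=2\ell b.$$

A *probe* of entry $(i,j)$ with sign $\pm$ keeps $w=0$ until $\|h-\varepsilon e_j\|\le\varepsilon^2$. At that instant it applies $w=\mp(1-\varepsilon^2)e_i$. The wait is finite by Definition 2. The waiting samples exclude no point of the ball, because $r\bar h\le1$.

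The $i$th coordinate of the probe constraint gives $\pm e_i^\top\tilde\Delta h\le\varepsilon^2$. Once both signs have been used, every admissible system therefore satisfies

$$|\tilde\Delta_{ij}|\le(1+\|\tilde\Delta\|)\varepsilon\le c\varepsilon.\tag{4}$$

Conversely, suppose that

$$\|\tilde\Delta\|\le r\quad\text{and}\quad|\tilde\Delta_{ij}|\le r\varepsilon\ \text{ for every entry probed so far in this round}.\tag{5}$$

At each probe, $|e_i^\top\tilde\Delta h|\le2r\varepsilon^2$ and $\|\tilde\Delta h\|\le2r\varepsilon$. Hence

$$\|w-\tilde\Delta h\|^2\le1-\varepsilon^2+4r\varepsilon^2+4r^2\varepsilon^2\le1,$$

and $\Delta$ remains admissible.

The round first probes all entries $(i,1)$ with both signs. Let $k_\ell$ be the first instant at which these samples are available. It then probes all entries $(i,j)$ with $i<p$ and $j\ge2$, with both signs, and ends at $k'_\ell$.

*Step 2: the benchmark.* By (4), for a sufficiently small constant $c$, Lemma 2 applies to $\mathcal C_0$ and $\mathcal S_{k_\ell}$ with $Z=\Delta_r$, $Y=c\varepsilon^{-2}e_1e_1^\top$ and $\eta=1/2$. This fusion multiplies $\det R_0$ by at least a constant times $\varepsilon^{-2}$ and does not decrease $P_0$.

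Likewise, a row fusion with $X=c\varepsilon^{-2}(I-e_pe_p^\top)$ applies to $\mathcal C_0$ and $\mathcal S_{k'_\ell}$. It multiplies $\det P_0$ by at least a constant times $\varepsilon^{-2(p-1)}$. Since $(p-1)/p=\kappa/q$,

$$\Gamma^\star_{k_\ell}\ge\frac Lq-O(1),\qquad\Gamma^\star_{k'_\ell}\ge\frac{\kappa L}q-O(1).\tag{6}$$

As $\nu_k$ is nonincreasing, it follows that $\nu_k\to0$.

*Step 3: the enclosure.* Write $\mathcal C_{k_\ell}=\mathcal E(C,P,R)$ and $\mathcal C_{k'_\ell}=\mathcal E(C',P',R')$. Applying Lemma 1 twice, we may assume

$$P_0\preceq P\preceq P',\qquad R_0\preceq R\preceq R'.$$

Let $\zeta=\log\sigma_1(R')$. If an ellipsoid contains both points $\Delta_r\pm D$, its shape matrices satisfy $N(D)\le1$. We use (5) with three choices of $D$, where $y$ and $z$ range over unit vectors.

- At $k_\ell$, take $D=rye_2^\top$. Since $R\succeq R_0$, this gives $\log\sigma_1(P)\le O(b)$.
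- At $k'_\ell$, take $D=r\varepsilon yz^\top$. This gives $\log\sigma_1(P')\le L-\zeta+2b$.
- At $k'_\ell$, take $D=re_pz^\top$ with $z\perp e_1$. This gives $(e_p^\top P'e_p)(z^\top R'z)\le r^{-2}$. Both factors are bounded below by constants. The Courant–Fischer theorem yields $\log\sigma_p(P')\le O(b)$ and $\log\sigma_2(R')\le O(b)$.

Using also $R\preceq R'$, we obtain

$$\Gamma_{k_\ell}\le\frac\zeta q+O(b),\qquad\Gamma_{k'_\ell}\le\frac\kappa q(L-\zeta)+\frac\zeta q+O(b).$$

Eliminating $\zeta$ gives

$$(\kappa-1)\Gamma_{k_\ell}+\Gamma_{k'_\ell}\le\frac{\kappa L}q+O(b).$$

Divide by $L/q$ and use (6), $\Gamma_k\ge0$ and $b/L=1/(2\ell)$. This proves (3). The coefficients in (3) sum to $2\kappa-1$, which gives the last claim. ∎

**Remark 1.** The theorem covers every nested enclosure of one fixed data sequence, so knowing these data in advance does not help. It also shows the price of minimizing the volume too early. If $\chi_{k_\ell}\to1$, then (3) forces $\limsup_\ell\chi_{k'_\ell}\le1/\kappa\le2/n_h$.

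**Remark 2.** If the benchmark were allowed to leave $\mathcal C_0$, no positive exponent would be attainable. Fix $r$ as in the first round, and probe only the entries with $i<p$ and $j<q$, using values $\varepsilon\le r$ that tend to zero. The points $\Delta_r\pm re_pz^\top$ and $\Delta_r\pm rye_q^\top$ remain admissible. As in Step 3, the shape matrices of any nested enclosure stay bounded, so $v_k$ stays away from zero. On the other hand, by (4), the ellipsoid centered at $\Delta_r$ with

$$P=\operatorname{diag}(\varepsilon^{-1}I_{p-1},\varepsilon),\qquad R=c\operatorname{diag}(\varepsilon^{-1}I_{q-1},\varepsilon)$$

contains the admissible set for small $c$. It has $g=(1-1/p-1/q)L-O(1)\to\infty$.

## V. Closed-loop Learning with the Optimal Exponent

We now turn to Problem 2. The strategy has two stages: it selects a target shape, and then moves the enclosure toward that shape. The change of variables $\Delta\mapsto P_0^{1/2}(\Delta-C_0)R_0^{1/2}$ preserves matrix ellipsoids and volume ratios. In this section we therefore take $\mathcal C_0=\mathcal E(0,I,I)$.

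### A. Learning the Shape

Define

$$\mathcal D_k:=\{(\Delta-\Delta')/2\mid\Delta,\Delta'\in\mathcal S_k\},\qquad\phi_k(P,R):=\max_{D\in\mathcal D_k}N_{P,R}(D).$$

Then $\phi_k$ is nonincreasing in $k$, and $\phi_k(I,I)\le1$.

We maintain three pairs of shape matrices,

$$(P_1,I),\qquad(I,R_2),\qquad(P_3,R_3),$$

all initially $(I,I)$. The first records information about rows and the second about columns. The third takes whatever improvement is available. A counter $t$ starts at one, and the step size is $s_t:=1/(t(t+1))$.

The *row test* on a pair $(P,R)$ searches for $y\in\mathbb R^p$ with

$$\max_{D\in\mathcal D_k}\|R^{1/2}D^\top y\|_\infty\le q^{-1/2},\qquad s_t\|P^{-1/2}y\|_\infty^2>1.\tag{7}$$

If it succeeds, $P$ is replaced by $P+s_tyy^\top$ and $t$ is increased by one. The *column test* is the transposed operation, with $p^{-1/2}$ in place of $q^{-1/2}$.

At each instant we apply row tests to the first and third pairs, and column tests to the second and third, until all four fail. The target shape is then

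$$\hat P:=P_1^{1/2}\#_\theta P_3,\qquad\hat R:=R_2^{1/2}\#_\theta R_3,\qquad\theta:=\frac1{2\kappa-1}.\tag{8}$$

**Lemma 5.** The tests terminate at each instant. The matrices $\hat P$ and $\hat R$ start at $I$ and are nondecreasing in time. At the end of instant $k\ge1$, we have $\phi_k(\hat P,\hat R)\le2$ and

$$g(\hat P,\hat R)\ge\frac{(t-1)\log2}{2q^2},\qquad g(\hat P,\hat R)\ge\gamma\Big(\Gamma_k^\star-2\log\frac{2pq}{s_t}\Big).\tag{9}$$

*Proof.* Let $g_1,g_2,g_3\ge0$ be the values of $g$ on the three pairs.

*Step 1: invariants.* The first condition in (7) gives $\phi_k(yy^\top,R)\le1$. By subadditivity, each pair always satisfies $\phi_k\le1+\sum_ts_t=2$.

The second condition shows that each success at least doubles a determinant. Hence $g_1+g_2+g_3\ge(t-1)\log2/q$. On the other hand, for each pair the ellipsoid $\mathcal E(0,P/2,R)$ contains $\mathcal D_k$, which has positive volume. Each $g_i$ is therefore bounded at instant $k$, and the tests terminate.

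Monotonicity of (8) follows from Lemma 3. By (1) and Lemma 3, the bound $\phi_k\le2$ passes to geometric means of pairs. It thus passes first to $(P_1^{1/2},R_2^{1/2})$ and then to $(\hat P,\hat R)$. Moreover,

$$g(\hat P,\hat R)=\frac{(\kappa-1)(g_1+g_2)+g_3}{2\kappa-1}.\tag{10}$$

All three weights are at least $1/(2q)$, which gives the first bound in (9).

*Step 2: failed tests.* Put $a=pq/s_t$, and suppose the row test fails on $(P,R)$. If $\phi_k(X,R)\le1$ and $\|z\|=1$, then $y=q^{-1/2}X^{1/2}z$ satisfies the first condition in (7). It must violate the second, so $\|P^{-1/2}X^{1/2}z\|^2\le a$. By homogeneity,

$$X\preceq a\,\phi_k(X,R)\,P\qquad\text{for all }X\succ0.\tag{11}$$

A failed column test gives the transposed statement.

*Step 3: comparison with the benchmark.* Let $\mathcal S_k\subseteq\mathcal E(C_*,P_*,R_*)\subseteq\mathcal C_0$, and put $g_*=g(P_*,R_*)$. Then $\phi_k(P_*,R_*)\le1$. By Lemma 1, we may assume $P_*\succeq I$ and $R_*\succeq I$. Let $\alpha$ and $\alpha'$ be the smallest real numbers such that

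$$P_3\preceq e^{\alpha}P_*,\qquad R_3\preceq e^{\alpha'}R_* .$$

We show that $\alpha+\alpha'$ controls both the deficit of the third pair and the surplus of the other two.

Since $\phi_k(P_*,R_3)\le e^{\alpha'}$, inequality (11) gives $P_*\preceq ae^{\alpha'}P_3$. The smallest eigenvalue of $P_3^{-1}P_*$ equals $e^{-\alpha}$. Together with the transposed argument, this gives

$$\begin{aligned}\log\det P_*-\log\det P_3&\le(p-1)(\alpha'+\log a)-\alpha,\\ \log\det R_*-\log\det R_3&\le(q-1)(\alpha+\log a)-\alpha'.\end{aligned}$$

Divide by $p$ and $q$, respectively, and add. Since $1-1/p-1/q=(\kappa-1)/q$,

$$g_3\ge g_*-\frac{\kappa-1}q(\alpha+\alpha')-2\log a.\tag{12}$$

Next, $R_*\succeq I$ and $R_3\succeq I$ imply $\phi_k(P_*,I)\le1$ and $\phi_k(P_3,I)\le2$. By (11) for the first pair, $2aP_1$ dominates both $P_*$ and $P_3$. All eigenvalues of $2aP_*^{-1}P_1$ are therefore at least one, and the largest is at least $e^\alpha$. With the transposed argument,

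$$\begin{aligned}\log\det P_1&\ge\log\det P_*+\max\{\alpha,0\}-p\log(2a),\\ \log\det R_2&\ge\log\det R_*+\max\{\alpha',0\}-q\log(2a).\end{aligned}$$

Because $p\le q$, it follows that

$$g_1+g_2\ge g_*+\frac{\alpha+\alpha'}q-2\log(2a).\tag{13}$$

Adding $\kappa-1$ times (13) to (12) cancels $\alpha+\alpha'$ and yields

$$(\kappa-1)(g_1+g_2)+g_3\ge\kappa\big(g_*-2\log(2a)\big).$$

Use (10) and take the supremum over the competing ellipsoids. ∎

### B. Learning the Enclosure

An ellipsoid with the target shape need not fit inside the previous enclosure, because its center may have to move. We therefore fuse only a small multiple of the target into the enclosure. Put

$$f:=\tfrac12(1-\vartheta^2)^p,\qquad c_0:=\frac{f^2}{32q}.$$

**Algorithm 1: Nested closed-loop learning.** At each instant $k\ge1$:

1. Add the new sample to obtain $\mathcal S_k$.
2. Run the four tests until all fail, and form (8).
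3. If $t$ has not changed during this instant, set $\mathcal C_k=\mathcal C_{k-1}$.
4. Otherwise, choose any $Z\in\mathcal S_k$. Apply to $\mathcal C_{k-1}$ a column fusion with $(Z,c_0s_t\hat R)$, followed by a row fusion with $(Z,c_0s_t\hat P)$. Let $\mathcal C_k$ be the result.

**Theorem 2.** Under Assumption 1, for arbitrary inputs and admissible disturbances, Algorithm 1 produces a nested enclosure with

$$v_k\le c\,\nu_k^{\gamma}\,\big(1+\log(1/\nu_k)\big)^{4pq}\qquad\text{for all }k\ge1.$$

Up to instant $k$, the enclosure changes at most $c(1+\log(1/\nu_k))$ times. The constant $c$ depends only on $p$, $q$ and $\vartheta$.

*Proof.* We first show by induction that every fusion satisfies the hypotheses of Lemma 2 with $\mathcal S=\mathcal S_k$ and $\eta=s_t/(2q)$. Suppose this holds for all earlier fusions. Let $\mathcal E=\mathcal E(C,P,R)$ be the current ellipsoid, and let $\Omega\ge1$ be the product of the factors $\omega$ of those fusions.

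Only counter values $t\ge2$ are used in fusions, each at most twice. Hence

$$\prod(1-\eta)^q\ge1-\sum_{t\ge2}s_t=\tfrac12 .$$

The initial margin is at least $2f$. Lemma 2 therefore gives $1\ge F_{\mathcal E}\ge f\Omega$ on $\mathcal S_k$. Thus the margin is still at least $f$, and $\Omega\le1/f$.

A column fusion enlarges $P$ by at most its factor $\omega$. A row fusion adds $c_0s_t$ times the target at that time, which is dominated by the present target. The same holds for $R$ with the roles exchanged. Consequently,

$$P\preceq\Omega(1+c_0)\hat P\preceq\frac2f\hat P,\qquad R\preceq\frac2f\hat R .$$

For $\Delta\in\mathcal S_k$ we have $\Delta-Z\in2\mathcal D_k$. With $Y=c_0s_t\hat R$, Lemma 5 gives

$$N_{P,Y}(\Delta-Z)\le\frac2f\,c_0s_t\cdot4\,\phi_k(\hat P,\hat R)\le\frac{16c_0s_t}f=\eta f .$$

The estimate for a row fusion is identical. This completes the induction and proves $\mathcal S_k\subseteq\mathcal C_k\subseteq\mathcal C_{k-1}$.

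At the end of each instant, $P\succeq c_0s_t\hat P$ and $R\succeq c_0s_t\hat R$. Indeed, these inequalities hold initially, are restored by step 4, and are unaffected by step 3. Hence

$$\Gamma_k\ge g(\hat P,\hat R)-2\log\frac{t(t+1)}{c_0}.\tag{14}$$

Since $\Gamma_k\le\Gamma_k^\star$, the first bound in (9) and (14) imply $t\le c(1+\Gamma_k^\star)$. This bounds the number of changes. The second bound in (9) and (14) give

$$\Gamma_k\ge\gamma\Gamma_k^\star-8\log t-c .$$

Equivalently, $v_k\le c\,\nu_k^\gamma t^{4pq}$, and the theorem follows. ∎

Theorems 1 and 2 show that $\gamma$ is exactly the largest attainable exponent.

**Remark 3.** The first condition in (7) defines a symmetric convex set of vectors $y$. The second is decided by maximizing each coordinate of $P^{-1/2}y$ over this set. Each test thus consists of at most $q$ convex programs. The selection principle of [1] can also be retained: a sample compatible with all of $\mathcal C_{k-1}$ leaves $\mathcal S_{k-1}$ unchanged and may be discarded.

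## VI. Comparison with Weighted-Data Ellipsoids

This section addresses Problem 3. Every set learned in [1] has the form

$$\mathcal M_\lambda:=\Big\{\Delta\ \Big|\ \sum_{i\in\mathcal I_k}\lambda_i(x_i^+-\Delta h_i)(x_i^+-\Delta h_i)^\top\preceq I\Big\},$$

where $\lambda_i\ge0$, $\sum_i\lambda_i=1$ after normalization, and $E:=\sum_i\lambda_ih_ih_i^\top\succ0$. Let $m_k$ be the infimum of $\mu(\mathcal M_\lambda)/\mu(\mathcal C_0)$ over all such weights. This comparison grants the weights access to all samples and imposes no nestedness on them.

**Theorem 3.** Under Assumption 1, the following statements hold.

1. Along any trajectory with bounded regressors, $\nu_k\le c\,m_k^{p}$. Hence, for each $\gamma'\in(0,\gamma)$, Algorithm 1 satisfies $v_k\le c\,m_k^{p\gamma'}$ for all $k\ge1$. The constants are independent of $k$.
2. Along the trajectory constructed in Theorem 1, $\inf_km_k>0$. Hence the strategy of [1] has $\chi_k\to0$ on that trajectory.

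*Proof.* Let $Z=\sum_i\lambda_ix_i^+h_i^\top E^{-1}$ be the weighted least-squares estimate. Put

$$W=\sum_i\lambda_i(x_i^+-Zh_i)(x_i^+-Zh_i)^\top,\qquad\tau=1-\operatorname{tr}W .$$

The sum defining $\mathcal M_\lambda$ equals $(\Delta-Z)E(\Delta-Z)^\top+W$. Taking its trace at $\Delta_r$ gives

$$\tau\ge\sum_i\lambda_i(1-\|w_i\|^2)>0,\tag{15}$$

where $w_i$ is the disturbance in sample $i$. Since $W\succeq0$ has trace below one, $I-W\succeq\tau I$ and $\det(I-W)\ge\tau$. By (2),

$$\mu(\mathcal M_\lambda)\ge\beta\,\tau^{q/2}(\det E)^{-p/2}.$$

Taking the trace at any $\Delta\in\mathcal S_k$ gives $(\Delta-Z)E(\Delta-Z)^\top\preceq\tau I$. A column fusion of $\mathcal C_0$ with $(Z,cE/\tau)$ is therefore valid for a small constant $c$. It yields

$$\nu_k\le c\,\tau^{pq/2}(\det E)^{-p/2}\le c\,\mu(\mathcal M_\lambda)^p(\det E)^{p(p-1)/2}.$$

Bounded regressors bound $\det E$, so $\nu_k\le c\,m_k^p$. Theorem 2 gives $v_k\le c\,\nu_k^{\gamma'}$, which completes the first statement.

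On the trajectory of Theorem 1, all samples satisfy $\|h_i\|^2\le c_1(1-\|w_i\|^2)$ for one constant $c_1$. For a probe, $\|h_i\|\le2\varepsilon$ and $1-\|w_i\|^2\ge\varepsilon^2$. For a waiting sample, $w_i=0$ and $\|h_i\|\le\bar h$. The open-loop samples are finite in number. By (15), $E\preceq c_1\tau I$. Since $I-W\succeq\tau I$, every $\mathcal M_\lambda$ contains the ball $\|\Delta-Z\|\le c_1^{-1/2}$. ∎

Since $p\gamma>1$, the first statement is a polynomial improvement whenever $m_k\to0$.

## VII. Examples

The conflict in Theorem 1 is already visible for $n_x=2$ and $n_u=1$. Suppose the uncertainties of the entries of $[\mathcal A\ \mathcal B]$ at two successive instants are of orders

$$\begin{bmatrix}\varepsilon&1&1\\\varepsilon&1&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\varepsilon&\varepsilon&\varepsilon\\\varepsilon&1&1\end{bmatrix}.$$

Shrinking the first column gives volume $\varepsilon^2$ at the first instant. Shrinking the first row instead gives volume $\varepsilon^3$ at the second.

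With diagonal shape matrices, the row and column factors multiply in entry $(1,1)$. An enclosure that shrinks the column by $\varepsilon^s$ can afterwards shrink the row only by $\varepsilon^{1-s}$. Its volumes are of orders $\varepsilon^{2s}$ and $\varepsilon^{3-s}$, so its exponents are $s$ and $1-s/3$. They agree at $s=3/4=\gamma$.

The table lists the exponents for this case and for the dimensions of the two multivariable examples in [1].

| $(n_x,n_u)$ | Optimal exponent $\gamma$ | Bound $1/\kappa$ in Remark 1 | Limiting power $p\gamma$ in Theorem 3 |
|---|---|---|---|
| $(2,1)$ | $3/4$ | $2/3$ | $3/2$ |
| $(3,2)$ | $10/17$ | $3/10$ | $30/17$ |
| $(4,2)$ | $9/16$ | $2/9$ | $9/4$ |

## VIII. Conclusion

We determined the worst-case volume exponent of nested matrix ellipsoids for systems with at least two states and one input, given an initial margin. A causal strategy attains it, and knowledge of future data does not improve it.

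The lower bound uses an exploring controller and an adversarial disturbance that nearly saturates its bound while the regressor is small. The results concern volume, and give no bound on control cost, learning time or the number of stored samples. The optimal logarithmic factor and the exponent under random disturbances remain open.

## Appendix

### A. Proof of Lemma 2

Let $T(\Delta)=P^{-1}-(\Delta-C)R(\Delta-C)^\top$. Completing the square gives

$$T'(\Delta):=P^{-1}-G-(\Delta-C')R'(\Delta-C')^\top=T(\Delta)-(\Delta-Z)Y(\Delta-Z)^\top .$$

For $\Delta\in\mathcal S$, the eigenvalues of $P^{1/2}TP^{1/2}$ lie in $(0,1]$ and have product at least $f$. Hence $T\succeq fP^{-1}$, and

$$(\Delta-Z)Y(\Delta-Z)^\top\preceq\eta fP^{-1}\preceq\eta T .$$

Thus $T'\succeq(1-\eta)T\succ0$ on $\mathcal S$. This proves $P^{-1}-G\succ0$ and $\mathcal S\subseteq\mathcal E'$. Since $T'\preceq T$ everywhere, $\mathcal E'\subseteq\mathcal E$.

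As $G\succeq0$, the eigenvalues of $P^{-1}P'$ are at least one. Their product is $\omega$, so $P\preceq P'\preceq\omega P$. Finally, on $\mathcal S$,

$$F_{\mathcal E'}=\det P'\det T'\ge(1-\eta)^p\,\omega F_{\mathcal E}.$$

The transposed argument has $q$ in place of $p$, so the exponent $q$ covers both cases. ∎

### B. Proof of Lemma 3

By (1), $D^\top A'^{-1}D\preceq A^{-1}$ and $D^\top B'^{-1}D\preceq B^{-1}$. Adding these with weights $1$ and $1/s$ and using (1) again gives

$$D(A^{-1}+s^{-1}B^{-1})^{-1}D^\top\preceq(A'^{-1}+s^{-1}B'^{-1})^{-1},\qquad s>0.$$

The claim follows by integration from

$$A\#_\theta B=\frac{\sin\pi\theta}\pi\int_0^\infty(A^{-1}+s^{-1}B^{-1})^{-1}s^{-\theta-1}\,ds .$$

Simultaneous diagonalization by congruence reduces this identity to $\int_0^\infty s^{-\theta}(1+s)^{-1}ds=\pi/\sin\pi\theta$. ∎

### C. Proof of Lemma 4

Almost surely, every finite sequence with values in the dither ball is approximated, to any accuracy, by infinitely many blocks of $\xi$. This follows from the second Borel–Cantelli lemma, applied to disjoint blocks and a countable dense family of sequences. Fix such a realization. Stability of $A_K=\mathcal A+\mathcal BK$ gives the first condition of Definition 2.

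The pair $(A_K,\mathcal B)$ is controllable. Hence there is $\rho>0$ such that, whenever $\|(x^\circ,u^\circ)\|\le\rho$, some $n_x$ values in the dither ball steer the undisturbed state from $0$ to $x^\circ$, and $u^\circ-Kx^\circ$ also lies in the ball. Form the sequence consisting of $n$ zeros, these $n_x$ values, and $u^\circ-Kx^\circ$.

The state is bounded and $A_K^n\to0$. After the disturbance has vanished, any block close to this sequence, with $n$ large, therefore ends at a regressor close to $(x^\circ,u^\circ)$. This proves the second condition. ∎
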